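# Global Convergence of Sinkhorn Flows on Compact Manifolds via the Green Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step generative models can be trained by moving the model distribution along the Wasserstein gradient flow of the Sinkhorn divergence. Existing theory tells us when the velocity field of this flow identifies the target. Whether the flow *reaches* the target has remained open beyond Gaussian distributions. We show that one explicit choice of cost guarantees that it does, on every compact, connected Riemannian manifold. The Gibbs kernel of this cost is the Green function of $1-\tau\Delta$, for any fixed $\tau>0$. For every target with a bounded density and every initial probability measure, including a point mass, the Sinkhorn divergence decays as $O(1/t)$. The decay is exponential when the target density is bounded below. The constants do not depend on the initialization and are polynomial in the density bounds of the target. No smoothness, convexity or connectedness of the target is needed. We also obtain a Lipschitz cost with global convergence on every closed surface, and smooth costs in every dimension for which particle gradient descent reaches and keeps any prescribed accuracy.

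## 1 Introduction

Diffusion and flow-based models generate a sample through many network evaluations. Drifting models (Deng et al., 2026) and W-Flow (Han et al., 2026) move this iteration into training. In W-Flow, the outputs of a one-step generator are regressed along the Wasserstein gradient flow of the Sinkhorn divergence. Nurgulan et al. (2026) extended the method to compact manifolds under the name RW-Flow. For symmetric Lipschitz costs, they proved that the velocity field is *identifiable* exactly when the Gibbs kernel is nondegenerate. Identifiable means that the field vanishes on the whole manifold only if the model equals the target.

Identifiability, however, does not imply that training succeeds. The loss measures the velocity only where the model has mass, so the model may stop moving while it still misses part of the target. For example, under any $C^2$ cost a point mass remains a point mass forever. Carlier et al. (2024, §4.2) asked whether the Sinkhorn flow can be shown to converge for suitable costs. For the quadratic cost, this is known between Gaussians (Hardion & Lacombe, 2026). For general targets, the available bound leaves an error that depends on the regularization (Feng, 2026). We therefore ask: *is there a fixed cost whose flow converges to the target from every initialization?*

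We answer this question affirmatively for all targets with bounded density, on every compact, connected manifold. The cost is $c=-\varepsilon\log G$, where $G$ is the Green function of $1-\tau\Delta$. We call it the *Green cost*. Its flow converges at rate $O(1/t)$, and exponentially if the target is bounded below (Thm. 3.2). The target may be discontinuous and may have separated modes. Neither annealing nor injected noise is used.

The proof has two ingredients. First, the Green cost turns the nonlocal Sinkhorn equations into a local identity for the divergence of the velocity. Second, this identity gives an evolution equation for the volume that the model has not yet covered. That equation controls the part of the velocity that the loss does not see.

The Green cost is logarithmically singular at worst, but in dimension $d\ge2$ it is not Lipschitz. We therefore also prove two guarantees within the Lipschitz class of RW-Flow. One is exact convergence on surfaces (Thm. 3.5). The other is convergence to any accuracy with finitely many particles and finite steps (Thm. 3.6).

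## 2 Background: RW-Flow

Let $(\mathcal M,g)$ be a compact, connected, smooth manifold of dimension $d\geq1$ without boundary. We normalize its volume measure to have mass one and identify densities with measures. For a symmetric cost $c$, the entropic transport cost and the Sinkhorn divergence (Feydy et al., 2019) are
$$\mathrm{OT}(q,p)=\min_{\pi\in\Pi(q,p)}\int c\,d\pi+\varepsilon D_{\rm KL}(\pi\|q\otimes p),$$
$$\mathcal S(q,p)=\mathrm{OT}(q,p)-\tfrac12\mathrm{OT}(q,q)-\tfrac12\mathrm{OT}(p,p).$$

Let $(\lambda_n,\phi_n)$ be the eigenpairs of $-\Delta$. A *spectral cost* is $c=-\varepsilon\log k$, where $k(x,y)=\sum_n\rho(\lambda_n)\phi_n(x)\phi_n(y)$ is positive. For such costs $\varepsilon$ multiplies $\mathcal S$ and only rescales time, so we set $\varepsilon=1$.

Write $(k*\sigma)(x)=\int k(x,y)\,d\sigma(y)$. The dual potentials of $\mathrm{OT}(q,p)$ and $\mathrm{OT}(q,q)$ are the negative logarithms of positive functions $a,b$ and $h=h_q$ that solve
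$$a=k*(p/b),\qquad b=k*(q/a),\qquad h=k*(q/h).\tag{1}$$
We fix the free scaling of $(a,b)$ by $\int a=1$. Then
$$\mathrm{OT}(q,p)=-\int\log a\,dq-\int\log b\,dp,\qquad \mathrm{OT}(q,q)=-2\int\log h\,dq.\tag{2}$$
The first variation of $\mathcal S(\cdot,p)$ is $\Phi_{q,p}=\log(h/a)$, and the flow is
$$\partial_tq_t+\operatorname{div}(q_tV_{q_t,p})=0,\qquad V_{q,p}=-\nabla\Phi_{q,p}.\tag{3}$$
RW-Flow regresses each generated point $x$ onto $\exp_x(\eta V_{q,p}(x))$. For small $\eta$, its population loss is $\eta^2D$, where $D=\int|V_{q,p}|^2dq$.

## 3 The Green Cost

We first define the cost and derive the identity for its velocity field (Sec. 3.1). We then state the main theorem (Sec. 3.2) and turn to Lipschitz costs (Sec. 3.3).

### 3.1 A Local Equation for the Velocity Field

**Definition 3.1.** The Green cost with bandwidth $\tau>0$ is the spectral cost with $\rho(\lambda)=(1+\tau\lambda)^{-1}$.

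Rescaling the metric and time reduces any $\tau$ to $\tau=1$, which we assume from now on. The Gibbs kernel $G$ is then the kernel of $A^{-1}$, where $A=1-\Delta$. Near the diagonal, the cost behaves like $(d-2)\log d_g$ for $d\ge3$ and like $-\log\log(1/d_g)$ for $d=2$. Formulas (1) and (2) remain valid for bounded densities (Lem. B.1).

**Proposition 3.1.** *For the Green cost and bounded densities $q,p$, the weight $\omega=ah$ satisfies*
$$\operatorname{div}(\omega V_{q,p})=\frac ah\,q-\frac hb\,p.\tag{4}$$

*Proof.* We have $\omega V_{q,p}=h\nabla a-a\nabla h$, whose divergence is $aAh-hAa$. By (1), $Ah=q/h$ and $Aa=p/b$. ∎

Thus the field expands $\omega$-weighted volume only where the model has mass. It contracts this volume wherever the target has mass and the model has none.

### 3.2 Global Convergence via Uncovered Volume

A *solution* is a weakly continuous curve $(q_t)_{t\ge0}$ of probability measures that solves (3) in distributions on $(0,\infty)$ and whose densities are uniformly bounded on compact subsets of $(0,\infty)$.

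**Theorem 3.2.** *Consider the Green cost and a target density with $P=\|p\|_\infty<\infty$. Let $K=CP^C$, where $C$ is a sufficiently large constant depending only on $(\mathcal M,g)$.*

1. *A solution exists for every $q_0\in\mathcal P(\mathcal M)$. If $q_0$ has a bounded density, exactly one solution is bounded up to $t=0$.*
2. *Every solution satisfies, for all $t\ge1$,*
$$\|q_t\|_\infty\le K,\qquad \mathcal S(q_t,p)+W_1^2(q_t,p)\le \frac Kt.$$
3. *If also $p\ge m>0$, then for all $t\geq 1$,*
$$\mathcal S(q_t,p)+W_1^2(q_t,p)\le Ke^{-m^2t/K}.$$

The proof is in App. B.2, and its idea is as follows. We show that $\mathcal S\lesssim\int\omega|V|^2$, whereas the flow dissipates only $D=\int q|V|^2$. For a level $\ell>0$, the gap between the two is carried by the *uncovered volume* $y=(\omega-\ell q)_+$. By (4), this volume is transported down the potential $\Phi$ and is created at rate $O(1/\ell+\sqrt D)$. Since $\Phi$ is bounded and changes slowly, the volume cannot keep descending. This bounds the time integral of $\int y|V|^2$. Choosing $\ell$ proportional to $t$ gives the rate.

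The theorem has three consequences for generative modeling.

**Corollary 3.3.** *For the Green cost, the following hold.*

1. *(Zero loss.) If $q,p$ are bounded densities and $V_{q,p}=0$ holds $q$-almost everywhere, then $q=p$.*
2. *(Convergence of the generator.) If $q_0,p$ are bounded densities and $p\ge m>0$, the flow maps $X_t$ of the bounded solution converge uniformly and exponentially fast. The limit is a continuous map that pushes $q_0$ to $p$.*
3. *(Arbitrary data.) Let $p,q_0\in\mathcal P(\mathcal M)$ and $0<\gamma\le1$. The flow toward the noised target $e^{\gamma^2\Delta}p$ satisfies $W_1(q_t,p)\le C\gamma$ for all $t\ge C\gamma^{-C}$.*

Without a lower bound on the target, the worst-case rate is necessarily polynomial.

**Proposition 3.4.** *There are $\Lambda,c_0>0$ such that, for every $t\ge1$, some densities $q_0,p\le\Lambda$ give $\mathcal S(q_t,p)\ge c_0t^{-2}$ under the Green cost.*

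### 3.3 Lipschitz Cost Functions

We consider two regularizations of the Green cost. Both are symmetric and Lipschitz, with nondegenerate Gibbs kernels. Tab. 1 collects the guarantees.

**Table 1: Convergence guarantees for targets with bounded density.**

| Cost | $\rho(\lambda)$ | Manifold | Initialization | Guarantee |
|---|---|---|---|---|
| Green | $(1+\lambda)^{-1}$ | any | any measure | $O(1/t)$; exponential if $p\geq m>0$ |
| Matérn, $\nu=\frac12$ | $(1+\lambda)^{-3/2}$ | any surface | bounded density | $q_t\to p$ |
| Smoothed Green | $e^{-\delta\lambda}(1+\lambda)^{-1}$ | any | near a bounded density | any accuracy, for small $\delta$ |

**Matérn Cost.** Most benchmarks of RW-Flow are two-dimensional. In this dimension, exact convergence does not require an unbounded cost.

**Theorem 3.5.** *Let $d=2$ and $\rho(\lambda)=(1+\lambda)^{-3/2}$. For all bounded densities $q_0,p$, there is a solution that is bounded up to $t=0$. Every such solution converges weakly to $p$.*

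**Smoothed Green Cost.** For $\delta>0$, the kernel $k_\delta$ of $e^{\delta\Delta}A^{-1}$ is smooth and positive. Its velocity $V^\delta$ is therefore defined for empirical measures as well.

**Theorem 3.6.** *Fix $\Lambda\ge1$ and $\gamma>0$. There are $T,\delta_0>0$ such that every $\delta\in(0,\delta_0]$ admits an $\eta_0>0$ with the following property. Let $q_0,p\le\Lambda$ be densities, and let $\hat q_0,\hat p$ be probability measures within $W_1$-distance $\eta_0$ of them, respectively. For $0<\eta\le\eta_0$, the iterates*
$$\hat q_{j+1}=\big(x\mapsto\exp_x(\eta V^\delta_{\hat q_j,\hat p}(x))\big)_\#\hat q_j$$
*satisfy $W_1(\hat q_j,p)\le\gamma$ for all $j\ge T/\eta$.*

With high probability, the theorem applies to empirical measures of sufficiently many independent samples. The required sample size does not grow with the number of iterations.

## 4 Related Work

**Sinkhorn Flows.** Feydy et al. (2019) proved positivity and convexity of the Sinkhorn divergence for positive definite, universal Gibbs kernels. Our Lem. B.2 is a form of their inequalities. Carlier et al. (2024) proved well-posedness for smooth costs and raised the convergence question. For the quadratic Euclidean cost, Hardion & Lacombe (2026) treated Gaussian data. For the same cost, Feng (2026) proved $\limsup_tW_2^2(q_t,p)\le C\varepsilon d$ for compactly supported data with an initial density. To our knowledge, Thm. 3.2 is the first exact global convergence result for a fixed Sinkhorn divergence that covers all bounded target densities. Spectral costs for this flow were proposed by Nurgulan et al. (2026).

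**Coulomb Flows.** Our choice of cost is inspired by the Coulomb maximum mean discrepancy (MMD), whose velocity satisfies $\operatorname{div}V=q-p$. Boufadène & Vialard (2023) and Chizat et al. (2026) proved its exponential convergence for targets bounded above and below. On the torus, the latter also showed that holes in the model fill exponentially fast for such targets, and obtained convergence without a rate for all bounded targets. Chodron de Courcel & Rosenzweig (2026) proved instantaneous $L^\infty$ regularization and used a defective Polyak–Łojasiewicz inequality to handle vacuum. Our density bound and exponential rate are Sinkhorn counterparts of these results. The new ingredients are identity (4), the estimates for its nonlinear weights, and the uncovered-volume argument, which gives a rate when the target vanishes.

**Other Kernel Flows.** Lin & Rigollet (2026) obtained an $o(1/t)$ rate for spectral MMD flows with uniform target. They use entropy as an auxiliary functional, as does Feng (2026), and we use it in Thm. 3.5. Rigidity of critical points for energy kernels, related to the last steps of that proof, was studied by Boufadène & Vialard (2023) and Rosenzweig et al. (2026).

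## 5 Conclusion

With the Green cost, the Sinkhorn flow converges to every bounded target density from every initialization, at an explicit rate, on every compact, connected manifold. The cost can therefore be designed to guarantee convergence as well as identifiability.

Our results do not account for network approximation or minibatch noise, and they do not settle the question for the quadratic cost. The constants depend on the manifold and its dimension. Thms. 3.5 and 3.6 are qualitative, and we do not determine the optimal worst-case rate between $t^{-1}$ and $t^{-2}$.

# Appendix

App. A fixes notation and lists the standard results that we use. App. B contains the proofs.

## A Notation and Standard Facts

For $\Lambda\ge1$, let $\mathcal P_\Lambda$ be the weakly compact set of probability densities bounded by $\Lambda$. Constants $C$ depend only on $(\mathcal M,g)$. When the densities lie in $\mathcal P_\Lambda$, the letter $K$ denotes a constant of the form $C\Lambda^C$. Both may change from line to line. We set $r=d+1$ and $\|f\|_{H^1}^2=\int(f^2+|\nabla f|^2)$, with dual norm $\|\cdot\|_{H^{-1}}$. Kantorovich duality gives $W_1(q,p)\le C\|q-p\|_{H^{-1}}$.

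**(F1) Green function.** The kernel $G$ is symmetric, satisfies $G*1=1$ and $G\ge G_0>0$, and lies in $L^s(\mathcal M^2)$ for some $s>1$. We have $\|G*f\|_{W^{2,r}}\le C\|f\|_{L^r}$, and $W^{2,r}\subset C^{1,1/r}$. The field $\nabla G*f$ is log-Lipschitz with constant $C\|f\|_\infty$.

**(F2) Transport** (DiPerna & Lions, 1989; Ambrosio & Crippa, 2014). Let $V_t$ be a continuous field that is uniformly log-Lipschitz, is bounded in $W^{1,r}$, and has bounded divergence. Its flow $X_t$ consists of homeomorphisms that preserve null sets. The unique bounded solution of the continuity equation with bounded datum $q_0$ is $q_t=(X_t)_\#q_0$, and for almost every $x$,
$$q_t(X_tx)=q_0(x)\exp\Big(-\int_0^t\operatorname{div}V_s(X_sx)\,ds\Big).$$
If $z$ is bounded and $\partial_tz+\operatorname{div}(zV)=f\in L^1$, then $\partial_tz_++\operatorname{div}(z_+V)=f\mathbf 1_{\{z>0\}}$.

**(F3) Loeper's inequality.** For $q,q'\in\mathcal P_\Lambda$, we have $\|q-q'\|_{H^{-1}}\le C\sqrt\Lambda\,W_2(q,q')$ (Loeper, 2006). On a manifold, the required density bound along geodesics is due to Cordero-Erausquin et al. (2001).

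**(F4) Regular costs.** For a Lipschitz cost, (1) and (2) hold for all probability measures. The functions $a,b,h$ in the uniform norm, and the value $\mathcal S$, depend weakly continuously on $(q,p)$ (Feydy et al., 2019). For a smooth cost, $(q,p)\mapsto V_{q,p}$ is bounded and Lipschitz from $W_2$ to $C^1$ (Carlier et al., 2024). Their result applies after embedding $\mathcal M$ in a Euclidean ball and extending the cost smoothly.

**(F5) Kernels on surfaces.** Let $d=2$. The kernel $R$ of $A^{-1/2}$ satisfies $C^{-1}/d_g\le R\le C/d_g$. The kernel $k$ of $A^{-3/2}$ is positive and Lipschitz. Off the diagonal it is smooth, with $|\nabla_x^2k|\le C/d_g$ and $A_xk=R$. These bounds follow from the small-time expansion of the heat kernel.

**(F6) Rectifiability** (Mattila, 1995, Lem. 15.13 and Thm. 8.7). Suppose that each point of $N\subset\mathbb R^2$ is the vertex of an open double cone that misses $N$ near that point. Then countably many Lipschitz curves cover $N$. A measure with $\iint|x-y|^{-1}dq\,dq<\infty$ gives each such curve zero mass.

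## B Proofs

### B.1 Estimates for the Potentials

In the first two lemmas, $k$ is either $k_\delta$ with $0\le\delta\le1$, where $k_0=G$, or the Matérn kernel of Thm. 3.5. Each is $G$ composed with a commuting Markov operator, so (F1) holds for $k$ with the same constants.

**Lemma B.1 (Bounds).** *For $q,p\in\mathcal P_\Lambda$, system (1) has a unique positive continuous solution with $\int a=1$, and (2) holds. The functions $a,b,h$ lie between $K^{-1}$ and $K$ and have $W^{2,r}$ norms at most $K$. The bounds on $a$, and an upper bound on $p/b$, depend only on $\|p\|_\infty$. In $C^1$, the solution depends continuously on $(q,p)\in\mathcal P_\Lambda^2$, jointly with $\delta\in[0,1]$ when $k=k_\delta$.*

*Proof.* Let $P=\|p\|_\infty$. Given a continuous $a\ge G_0$ with $\int a=1$, define
$$b=k*(q/a),\qquad \mu=\frac{p/b}{\int p/b},\qquad \mathcal Ta=k*\mu.$$
We have $b\ge G_0\int b$. Jensen's inequality gives $\int p/b\ge1/\int pb\ge1/(P\int b)$. Hence $\mu\le P^2/G_0$. By (F1), the continuous map $\mathcal T$ sends this closed convex set of functions into a compact subset of itself, so it has a fixed point by Schauder's theorem. There, symmetry of $k$ gives
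$$1=\int (q/a)\,k*\mu=\int b\mu=1\Big/\int p/b.$$
Thus $p/b=\mu$, and $(a,b)$ solves (1). The bounds on $a$ follow from $a=k*\mu$, and those on $b$ from $b=k*(q/a)$.

The measure $\pi=\frac{k(x,y)}{a(x)b(y)}\,q\otimes p$ is a coupling of finite entropy. Every coupling $\pi'$ of finite entropy satisfies
$$\int c\,d\pi'+D_{\rm KL}(\pi'\|q\otimes p)=D_{\rm KL}(\pi'\|\pi)-\int\log a\,dq-\int\log b\,dp.\tag{5}$$
So $\pi$ is the unique optimizer. This determines $a(x)b(y)$ for $q\otimes p$-almost all $(x,y)$. By (1), it then determines $(a,b)$ everywhere up to scaling.

When $p=q$, uniqueness forces $b/a$ to be constant, and $h=\sqrt{ab}$ solves the third equation. This gives the bounds on $h$ and completes (2). Finally, the solutions are precompact in $C^1$ and every limit solves the limiting system. Uniqueness gives continuity. ∎

Let $\|f\|_k^2=\sum_n\langle f,\phi_n\rangle^2/\rho(\lambda_n)$. For $k=G$, this is the $H^1$ norm.

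**Lemma B.2 (Convexity).** *Let $q,q',p$ be probability measures, with bounded densities if $k=G$. For every positive continuous $f$ with $\|f\|_k<\infty$,*
$$\int\log(f/h_q)\,dq\le\langle f,h_q\rangle_k-1,\qquad \|h_q\|_k=1.\tag{6}$$
*Moreover, $\mathcal S(q,p)\ge\int\log(h_q/h_p)\,dq$, and*
$$\mathcal S(q',p)\ge\mathcal S(q,p)+\int\Phi_{q,p}\,d(q'-q)+\tfrac12\|h_q-h_{q'}\|_k^2.\tag{7}$$

*Proof.* By (1), $\langle f,h_q\rangle_k=\int(f/h_q)\,dq$. Together with $\log s\le s-1$, this gives (6).

Let $(a,b)$ belong to $(q,p)$. Since $a=k*(p/b)$ everywhere, $\frac{k(x,y)}{a(x)b(y)}\,q'\otimes p$ is a probability measure. The computation in (5) therefore gives
$$\mathrm{OT}(q',p)\ge-\int\log a\,dq'-\int\log b\,dp.$$
Taking the base point $q=p$ yields the stated lower bound on $\mathcal S$. Next, (6) at $q'$ with $f=h_q$ gives
$$\int\log h_{q'}\,dq'\ge\int\log h_q\,dq'+\tfrac12\|h_q-h_{q'}\|_k^2.$$
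Adding the two inequalities and using (2) proves (7). ∎

Since $\Phi_{p,p}$ is constant, (7) gives $\mathcal S(q,p)\ge\frac12\|h_q-h_p\|_k^2$. In particular, $\mathcal S(q,p)=0$ only if $q=p$.

Along a solution, (7) places $\mathcal S(q_t,p)-\mathcal S(q_s,p)$ between $\int\Phi_s\,d(q_t-q_s)$ and $\int\Phi_t\,d(q_t-q_s)$. The map $t\mapsto\Phi_t$ is continuous in $C^1$. Using (3) and letting $s\to t$, we obtain the first of the relations
$$\frac d{dt}\mathcal S(q_t,p)=-D(t),\qquad W_2^2(q_s,q_t)\le(t-s)\,\mathcal S(q_s,p)\quad(s<t).\tag{8}$$
The second follows from the first by Cauchy–Schwarz along the flow.

From here through App. B.3, $k=G$.

**Lemma B.3 (Stability).** *Let $q,q',p\in\mathcal P_\Lambda$, and let primes mark the potentials of $(q',p)$. Then*
$$\|a-a'\|_{H^1}+\|h-h'\|_{H^1}\le K\|q-q'\|_{H^{-1}}.$$

*Proof.* Test $A(h-h')=(q-q')/h+q'(1/h-1/h')$ against $h-h'$. The second term contributes a nonpositive amount. Multiplication by $1/h$ has norm at most $K$ on $H^1$. This proves the estimate for $h$.

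Let $\beta=\log(b/b')$ and $\bar\beta=\int\beta\,dp$. For $0\le\theta\le1$, put
$$E_\theta f=\frac{G*(fe^{\theta\beta}p/b)}{G*(e^{\theta\beta}p/b)}.$$
At each point, $E_\theta$ is the expectation under a probability measure that dominates $p/K$. The derivative $\partial_\theta E_\theta\beta$ is the variance of $\beta$ under this measure, so it is at least $K^{-1}\|\beta-\bar\beta\|^2_{L^2(p)}$. The marginal constraints give $\int E_0\beta\,dq=\bar\beta=\int E_1\beta\,dq'$. Hence
$$K^{-1}\|\beta-\bar\beta\|_{L^2(p)}^2\le\int(E_1\beta-E_0\beta)\,dq=\int E_1(\beta-\bar\beta)\,d(q-q').$$
Since $\|E_1f\|_{H^1}\le K\|f\|_{L^2(p)}$, we obtain $\|\beta-\bar\beta\|_{L^2(p)}\le K\|q-q'\|_{H^{-1}}$.

Both $p/b$ and $p/b'=e^\beta p/b$ are probability densities. Jensen's inequality gives $\int\beta p/b\le0\le\int\beta p/b'$. Both integrals are within $K\|\beta-\bar\beta\|_{L^2(p)}$ of $\bar\beta$, so $|\bar\beta|$ obeys the same bound. We conclude with
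$$\|a-a'\|_{H^1}\le\|p/b-p/b'\|_{L^2}\le K\|\beta\|_{L^2(p)}.\qquad∎$$

**Lemma B.4 (Coercivity).** *For $q,p\in\mathcal P_\Lambda$, the quantities $\mathcal S(q,p)$, $\|q-p\|_{H^{-1}}^2$ and $\|V_{q,p}\|_{L^2}^2$ agree up to factors $K$.*

*Proof.* Put $u=h/a=e^\Phi$ and $v=b/h$. By (1),
$$-\operatorname{div}(h^2\nabla v)=hAb-bAh=q(u-v).$$
Testing against $v-u$ gives $\int h^2\langle\nabla v,\nabla v-\nabla u\rangle\le0$, so $\|h\nabla v\|_{L^2}\le\|h\nabla u\|_{L^2}$. Also,
$$q-p=aAb-bAa=-\operatorname{div}\big(a^2\nabla(uv)\big).$$
Therefore $\|q-p\|_{H^{-1}}\le K\|V\|_{L^2}$. The reverse inequality is Lem. B.3 with $q'=p$.

By (7) with $q'=p$ and the Poincaré inequality,
$$\mathcal S(q,p)\le\int\Phi\,d(q-p)\le C\|V\|_{L^2}\|q-p\|_{H^{-1}}.\tag{9}$$
Finally, $q-p=(h_q-h_p)Ah_q+h_pA(h_q-h_p)$. Hence $\|q-p\|_{H^{-1}}^2\le K\|h_q-h_p\|_{H^1}^2\le K\mathcal S(q,p)$. ∎

### B.2 Proof of Theorem 3.2

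**Step 1: The density bound.** Since $\Delta\log f=1-Af/f-|\nabla\log f|^2$, for any of our kernels we have
$$\operatorname{div}V=\frac{Ah}h-\frac{Aa}a+|\nabla\log h|^2-|\nabla\log a|^2.\tag{10}$$
By Lem. B.1 and (F1), fact (F2) applies as long as the density is bounded. For the Green cost, (10) gives $\operatorname{div}V\ge q/h^2-K_P$, where $K_P=CP^C$ does not depend on $q$.

Let $Q=\|q\|_\infty$. We have $(2-\Delta)h^2=2q-2|\nabla h|^2\le2q$. The maximum principle and elliptic regularity give
$$h^2\le2(2-\Delta)^{-1}q\le C\|q\|_{L^r}\le CQ^{1-1/r}.$$
Thus, along almost every trajectory that carries mass, $\xi(t)=q_t(X_tx)$ satisfies
$$(\log\xi)'\le K_P-\frac{\xi}{CQ^{1-1/r}}.$$

The functions $\log\xi$ are locally Lipschitz in time, uniformly in $x$, and so $\log Q$ is locally Lipschitz. Take a trajectory with $\xi(t+s)\ge e^{-s^2}Q(t+s)$. On $[t,t+s]$ it satisfies $\xi=(1+O(s))Q(t)$. Integrating the last inequality and letting $s\downarrow0$ gives
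$$(\log Q)'\le K_P-Q^{1/r}/C\quad\text{for almost every }t.$$
By comparison, if the solution is bounded from time $t_0$ on, locally in time, then
$$Q(t)^{1/r}\le\max\{Q(t_0)^{1/r},CK_P\},\qquad Q(t)^{1/r}\le CK_P+\frac{Cr}{t-t_0}.\tag{11}$$
For an arbitrary solution, we may let $t_0\downarrow0$ in the second bound.

**Step 2: Existence and uniqueness.** First let $q_0,p\in\mathcal P_\Lambda$. On $\mathcal P_{2\Lambda}$ we have $|V|+|\operatorname{div}V|\le K$. Consider the curves $[0,(\log2)/K]\to\mathcal P_{2\Lambda}$ that start at $q_0$ and are $K$-Lipschitz in $W_1$. They form a compact convex set. Send each curve to the transport of $q_0$ along its velocity field. By (F2), this map preserves the set. It is continuous by Lem. B.1 and uniqueness for the linear equation. Schauder's theorem gives a local solution, and (11) makes it global.

For uniqueness we follow Loeper (2006). Let $X,X'$ be the flows of two bounded solutions, and set $e(t)=\int d_g^2(X_t,X_t')\,dq_0$. Lem. B.3 and (F3) give $\|V_t-V_t'\|_{L^2(q_t')}\le K\sqrt e$. The log-Lipschitz bound and Jensen's inequality then give $e'\le Ke\log(C/e)$. Since $e(0)=0$, Osgood's lemma yields $e\equiv0$.

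For a general $q_0$, take bounded densities $q_0^n\to q_0$. By (11), $\|q_t^n\|_\infty\le CP^Ct^{-r}$ for $t\le1$. By (9) and Lem. B.1,
$$\mathcal S(q_t^n,p)\le\operatorname{osc}\Phi\le C\log(2P/t).$$
Apply (8) on the intervals $[2^{-j-1}t,2^{-j}t]$ and sum over $j$. This gives $W_2(q_0^n,q_t^n)\le CPt^{1/3}$. Away from $t=0$, the densities and velocities are bounded uniformly in $n$. The Arzelà–Ascoli theorem gives a limit curve starting at $q_0$, and it solves (3) by Lem. B.1. This proves part 1.

**Step 3: The uncovered volume.** Take any solution and let $t\ge1$. By (11), $q_t$ and $p$ lie in $\mathcal P_\Lambda$ with $\Lambda=CP^C$. Every constant $K$ below therefore has the form $CP^C$. Write $\mathcal S(t)=\mathcal S(q_t,p)$.

Equation (3) gives $\|\partial_tq\|_{H^{-1}}\le\|qV\|_{L^2}\le\sqrt{\Lambda D}$. By Lem. B.3, $\omega$ and $\Phi$ are Lipschitz curves in $L^2$, and for almost every $t$,
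$$\|\partial_t\omega\|_{L^2}+\|\partial_t\Phi\|_{L^2}\le K\sqrt D.\tag{12}$$

Fix $\ell>0$, and set $y=(\omega-\ell q)_+$ and $E=\{\omega>\ell q\}$. Apply (F2) to $z=\omega-\ell q$. By (3) and (4),
$$\partial_ty+\operatorname{div}(yV)=\mathbf 1_E\Big(\partial_t\omega+\frac ah\,q-\frac hb\,p\Big).\tag{13}$$
We have $0\le y\le K\mathbf 1_E$, and $aq/h\le a^2/\ell$ on $E$. Since $K^{-1}\le\omega\le\ell q+y$, Lem. B.4 gives
$$\mathcal S\le K\Big(\ell D+\int y|V|^2\Big).\tag{14}$$

**Step 4: The rate $1/t$.** Choose $K_0\ge\sup_{t\ge1}\|\Phi_t\|_\infty$ of the form $CP^C$, and let $Z=\int y\,(\Phi+K_0)$. Then $0\le Z\le K$. By (12), $\Phi+K_0$ is locally $H^1$ in space-time, so it is an admissible test function in (13). It is nonnegative, so the term containing $p$ can be dropped. Using $\nabla\Phi=-V$ and (12), we obtain
$$Z'\le-\int y|V|^2+K\sqrt D+K/\ell.$$

Combine this with (14) and $\sqrt D\le\ell D+1/\ell$, and integrate over $[T,2T]$ with $T\geq1$. By (8), $\mathcal S$ is nonincreasing and $\int_T^{2T}D\le\mathcal S(T)$. Hence, for a constant $K_1$ independent of $\ell$ and $T$,
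$$T\,\mathcal S(2T)\le K_1\big(\ell\,\mathcal S(T)+T/\ell+1\big).$$
Taking $\ell=T/(4K_1)$ gives
$$2T\,\mathcal S(2T)\le\tfrac12\,T\,\mathcal S(T)+8K_1^2+2K_1.$$
Since $\mathcal S(1)\le K$, induction gives $2^j\mathcal S(2^j)\le K$ for all $j\geq0$. Monotonicity yields $\mathcal S(t)\le K/t$. Lem. B.4 gives $W_1^2\le K\mathcal S$, which completes part 2.

**Step 5: The exponential rate.** Suppose $p\ge m$. Choose $\kappa=m/K\le1$ such that $hp/b\ge3\kappa$. Choose $\ell=K/\kappa$ such that $a^2/\ell\le\kappa$. Let $U=\int y$. By (13) and (12), for a constant $K_2\ge1$,
$$U'\le\int_E\big(|\partial_t\omega|-2\kappa\big)\le\frac{\|\partial_t\omega\|_{L^2}^2}{4\kappa}-\kappa\operatorname{vol}(E)\le\frac{K_2}{\kappa}D-\frac{\kappa}{K_2}U.$$
Thus $\mathcal L=\mathcal S+\kappa U/(2K_2)$ satisfies
$$\mathcal L'\le-\frac D2-\frac{\kappa^2}{2K_2^2}U.$$
By (14), $\mathcal L\le K(D/\kappa+U)$. Therefore $\mathcal L'\le-\kappa^2\mathcal L/K$. Since $\mathcal L(1)\le K$, part 3 follows. ∎

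### B.3 Proofs of Corollary 3.3 and Proposition 3.4

*Proof of Corollary 3.3.* For part 1, the constant curve $q_t=q$ is a solution, so it converges to $p$.

For part 2, Lem. B.4 shows that $\|V_t\|_{L^2}$ decays exponentially. The fields are uniformly Hölder continuous, so $\|V_t\|_\infty$ also decays exponentially, by interpolation. Hence $X_t$ converges uniformly at an exponential rate, and its limit pushes $q_0$ to $\lim_t q_t=p$.

For part 3, the heat kernel bounds give $\|e^{\gamma^2\Delta}p\|_\infty\le C\gamma^{-d}$ and $W_1(p,e^{\gamma^2\Delta}p)\le C\gamma$. Apply part 2 of Thm. 3.2. ∎

*Proof of Proposition 3.4.* Fix bounded densities $q_0,p_1$ with disjoint closed supports. Fix a smooth $f:\mathcal M\to[0,1]$ that vanishes near $\operatorname{supp}q_0$ and equals one on $\operatorname{supp}p_1$. Let $p=(1-\alpha)q_0+\alpha p_1$.

Lem. B.4 gives $\mathcal S(q_0,p)\le K\alpha^2$. By (8) and Markov's inequality, $\int f\,dq_t\le Bt\alpha^2$ for some $B\ge1$ independent of $t$ and $\alpha$. With $\alpha=1/(2Bt)$, we get $\int f\,d(p-q_t)\ge\alpha/2$. Lem. B.4 now gives $\mathcal S(q_t,p)\ge c_0t^{-2}$. ∎

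### B.4 Proof of Theorem 3.5

**Step 1: A critical limit point of finite energy.** The kernel is Lipschitz and bounded below. Hence $\log a$, $\log b$ and $\log h$ are bounded and Lipschitz, uniformly over all probability measures. By (1), $Ah=R*(q/h)$ and $Aa=R*(p/b)$. So (10) gives
$$\operatorname{div}V\ge C^{-1}R*q-C\|p\|_\infty.$$
Densities therefore grow at most exponentially, and the fixed-point construction of App. B.2 gives a global solution.

Let $I(q)=\iint R\,dq\,dq$. For any solution bounded up to $t=0$, (F2) gives
$$0\le\int q_T\log q_T\le\int q_0\log q_0+C\|p\|_\infty T-C^{-1}\int_0^TI(q_t)\,dt.$$
Also $\int_0^\infty D<\infty$. Hence there are times $t_n\to\infty$ such that $D(t_n)\to0$ and $I(q_{t_n})$ is bounded. Pass to a weak limit $q$. By lower semicontinuity $I(q)<\infty$, so $q$ has no atoms.

The potentials converge uniformly by (F4). Their gradients do too, because $\nabla_xk$ is bounded and continuous off the diagonal, and $q,p$ have no atoms. Thus $\Phi=\Phi_{q,p}$ is $C^1$, and $\nabla\Phi=0$ on $\operatorname{supp}q$.

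**Step 2: The Hessian vanishes $q$-almost everywhere.** At $q$-almost every $x$, the integral $\int d_g(x,y)^{-1}dq(y)$ is finite. At such a point, $\nabla h$ is differentiable, with derivative $\int\nabla_x^2k(x,y)\,h(y)^{-1}dq(y)$. Indeed, for a displacement of length $s$, the ball $B(x,2s)$ contributes
$$O\big(q(B(x,2s))\big)=O\Big(s\int_{B(x,2s)}\frac{dq(y)}{d_g(x,y)}\Big)=o(s)$$
to the increment. Dominated convergence and (F5) handle the complement. The same argument applies to $a$.

Suppose such a point lies in $\operatorname{supp}q$ and $\nabla^2\Phi(x)\ne0$. In a chart, some partial derivative of $\Phi$ vanishes on $\operatorname{supp}q$ and has a nonzero differential at $x$. An open double cone at $x$ then misses $\operatorname{supp}q$ near $x$. By (F6), these points have zero $q$-mass. Therefore $\nabla\Phi=0$ and $\Delta\Phi=0$ hold $q$-almost everywhere. Evaluating (10) at these points gives
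$$R*(p/b)=\frac ah\,R*(q/h)\qquad q\text{-almost everywhere}.\tag{15}$$

**Step 3: A domination principle.** Let $\theta=\min(a/h)$, $\sigma=\theta q/h-p/b$ and $u=R*\sigma$. By (15), $u\le0$ holds $q$-almost everywhere, so $\int u_+\,d\sigma\le0$.

Consider the Dirichlet form $\mathcal E(f,f')=\langle A^{1/4}f,A^{1/4}f'\rangle$ on $H^{1/2}$. Since $|\sigma|$ has finite $R$-energy, $u\in H^{1/2}$. The smooth functions $u_s=e^{-sA^{1/2}}u$ satisfy
$$\mathcal E\big(u,(u_s)_+\big)=\int(u_s)_+\,d\sigma.$$
As $s\downarrow0$, we have $(u_s)_+\to u_+$ weakly in $H^{1/2}$. The kernel of $e^{-sA^{1/2}}A^{-1/2}=\int_s^\infty e^{-tA^{1/2}}dt$ increases to $R$. So dominated convergence, with majorant $R*|\sigma|$, applies on the right. By the Markov property of $\mathcal E$,
$$\mathcal E(u_+,u_+)\le\mathcal E(u,u_+)=\int u_+\,d\sigma\le0.$$

Thus $u\le0$ almost everywhere. But $G*u=\theta h-a$ vanishes at some point, and $G>0$. Hence $u=0$, so $\sigma=0$ and $a=\theta h$. Then $b=k*(q/a)=h/\theta$, and $\sigma=0$ reads $q=p$.

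It follows that $\mathcal S(q_{t_n},p)\to0$. By monotonicity, $\mathcal S(q_t,p)\to0$. Since $\mathcal S(\cdot,p)$ is weakly continuous and vanishes only at $p$, we conclude that $q_t\to p$. ∎

### B.5 Proof of Theorem 3.6

Write $\mathcal S_\delta$ for the divergence with kernel $k_\delta$.

**Step 1: Small divergence gives small distance, uniformly in $\delta$.** We claim that there are $\theta,\delta_0>0$ such that
$$\mathcal S_\delta(q,p)\le3\theta\ \Longrightarrow\ W_1(q,p)\le\gamma\tag{16}$$
for all $0<\delta\le\delta_0$, $q\in\mathcal P(\mathcal M)$ and $p\in\mathcal P_\Lambda$.

Otherwise there are $\delta_n\to0$, $q_n\to q$ and $p_n\to p\ne q$ with $\mathcal S_{\delta_n}(q_n,p_n)\to0$. By Lem. B.1, the functions $w_n=h_{p_n}$ for the kernels $k_{\delta_n}$ converge uniformly to some $w>0$. Let $\phi$ be an eigenfunction, and put $f=w_n+s\phi$ with $|s|$ small. Lem. B.2 and the bound $\langle f,h_{q_n}\rangle_{k_{\delta_n}}\le(\|f\|_{k_{\delta_n}}^2+1)/2$ give
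$$\int\log\Big(1+\frac{s\phi}{w_n}\Big)dq_n\le\mathcal S_{\delta_n}(q_n,p_n)+s\int\frac\phi{w_n}\,dp_n+\frac{s^2}2\|\phi\|_{k_{\delta_n}}^2.$$
The last norm stays bounded. Let $n\to\infty$, and then let $s\to0$ from both sides. We obtain $\int(\phi/w)\,d(q-p)=0$ for every eigenfunction. Hence $q=p$, a contradiction.

**Step 2: The smoothed flow reaches small divergence.** By Thm. 3.2, choose $T$ such that every Green flow with target in $\mathcal P_\Lambda$ has $\mathcal S(q_T,p)<\theta$. We claim that, after decreasing $\delta_0$, the flow $q^\delta$ for the kernel $k_\delta$ satisfies $\mathcal S_\delta(q_T^\delta,p)\le\theta$ for all $q_0,p\in\mathcal P_\Lambda$.

For this kernel, $Ah=e^{\delta\Delta}(q/h)\ge0$ and $Aa=e^{\delta\Delta}(p/b)\le K$. Thus (10) gives $\operatorname{div}V^\delta\ge-K$, with $K$ independent of $q$ and $\delta$. Hence $q_t^\delta\le\Lambda e^{KT}$ on $[0,T]$, and the velocities are uniformly bounded there.

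If the claim failed along a sequence $\delta_n\to0$, the Arzelà–Ascoli theorem and Lem. B.1 would give a limiting Green flow with $\mathcal S(q_T,p)\ge\theta$. This contradicts the choice of $T$.

**Step 3: Discretization.** Fix $\delta\in(0,\delta_0]$. By (F4) and Grönwall's inequality, the Euler scheme approximates the flow on $[0,T+1]$ as $\eta_0\to0$, uniformly in the data. Also, $\mathcal S_\delta$ is uniformly continuous on $\mathcal P(\mathcal M)^2$. So for small $\eta_0$,
$$\mathcal S_\delta(\hat q_{\lceil T/\eta\rceil},\hat p)\le2\theta,\qquad \sup_q|\mathcal S_\delta(q,\hat p)-\mathcal S_\delta(q,p)|\le\theta.$$

Let $D_j=\int|V^\delta_{\hat q_j,\hat p}|^2d\hat q_j$, so that $W_2(\hat q_j,\hat q_{j+1})\le\eta\sqrt{D_j}$. Use (7) at $\hat q_{j+1}$, Taylor's formula along geodesics, and (F4). For a constant $L_\delta$, they give
$$\mathcal S_\delta(\hat q_{j+1},\hat p)-\mathcal S_\delta(\hat q_j,\hat p)\le\int\Phi_{\hat q_{j+1},\hat p}\,d(\hat q_{j+1}-\hat q_j)\le-\eta(1-L_\delta\eta)D_j.$$
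For $\eta_0\le1/L_\delta$, the divergence is therefore nonincreasing. Hence $\mathcal S_\delta(\hat q_j,p)\le3\theta$ for all $j\ge T/\eta$, and (16) completes the proof. ∎
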